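\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\nw}{nw}
\DeclareMathOperator{\nl}{n\ell}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\mw}{mw}
\DeclareMathOperator{\ml}{m\ell}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\esw}{esw}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title[Games on multi-type Galton-Watson trees with fixed finite support]{Games on multi-type Galton-Watson trees with fixed finite support: a classification of one-parameter polynomial families, and NP-hardness of draws}
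\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let the offspring laws of a multi-type Galton-Watson tree depend polynomially on $\theta\in[0,1]$, with finite supports that do not change with $\theta$. We determine exactly which pairs of functions $(w,\ell)$ can be the win and loss probabilities of the normal or the mis\`ere game. Each function must be semialgebraic, lower semicontinuous, and either positive or identically zero. The only other condition is that an analytic path crosses the band $w(\theta)\leqslant y\leqslant 1-\ell(\theta)$ from left to right. In particular, all draw-free phases of such a family are analytic continuations of one another. Every pair allowed by these conditions occurs with affine laws and at most $2$ children per vertex. We also classify the outcome probabilities of the escape game, and show that with $k$ parameters the possible draw regions are precisely the semialgebraic subsets of $[0,1]^k$. Finally, when the number of colours is part of the input, it is NP-hard to tell a draw probability of $0$ from one above $1-\epsilon$, even for trees with at most $2$ children per vertex that are generated by fair coins.
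\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the \emph{normal}, \emph{mis\`ere} and \emph{escape} games on rooted multi-type Galton-Watson (GW) trees, in the form introduced by Podder \cite{podder}. Two players, both of whom see the whole tree, alternately push a token away from the root. As the law of the tree varies, the probabilities of the outcomes undergo phase transitions. We ask which transitions are possible, and whether the presence of draws can be read off efficiently from the law.

\subsection{The games on a simple GW tree}
Holroyd and Martin \cite{hm} analysed the three games on single-type trees. With Poisson$(\lambda)$ offspring, for instance, the normal game has draws iff $\lambda>e$. In their natural examples, draws appear continuously and escapes appear with a jump, but they also built families with the opposite behaviour, and one with two transitions [\cite{hm}, Proposition 4]. In general, they proved that win and loss probabilities are lower semicontinuous, and that the mis\`ere game is drawn at least as often as the normal game [\cite{hm}, Theorems 5 and 2]. Phase transitions for related games on GW trees are studied in \cite{martin, jump, kprs1, kprs2}.

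\subsection{Motivation}
In \cite{podder}, the vertices are coloured, and the colours decide which player may use an edge. The outcome probabilities are expressed there as extreme fixed points of a monotone map of a cube (Theorem 1.3 of that paper). Two bi-type examples are examined (Theorems 1.4 and 1.5), the games are compared (Theorem 1.6), semicontinuity is established under mild hypotheses (Theorem 1.8), and an eigenvalue condition sufficient for escape is given (Theorem 1.9).

These results leave two basic questions open. Is semicontinuity the only general law that the outcome probabilities obey? And is there a usable criterion for draws or escapes, comparable to the eigenvalue criterion for survival of the tree? We answer the first question for one-parameter polynomial families with fixed finite support: there is exactly one further law beyond the evident ones. The answer to the second is that no criterion can be checked in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

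\subsection{Novelty of the results, and related work}
We know of no earlier classification of the outcome probabilities of GW games. The closest results are the examples of \cite{hm} mentioned above. The problem resembles that of \emph{Bernoulli factories} \cite{ko, mp}, where one asks which functions of the bias of a coin a given kind of machine can simulate. The fixed point equations that we use also occur in probabilistic logic and in the study of tree automata \cite{mio, mm}.

Almost sure extinction of a multi-type GW process can be decided in polynomial time \cite{ey}, and extinction probabilities can be approximated in polynomial time \cite{esy}. On the other hand, finding the least fixed point of a monotone function given by an arbitrary Boolean circuit is NP-hard [\cite{epry}, Proposition 2.1]. The latter result does not apply to games on trees, whose maps are built from products, complements of products and averages only.

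Several of our tools are borrowed. Shaping a probability by composing AND and OR gates goes back to Moore and Shannon \cite{ms} and Valiant \cite{valiant}. Storing a number as a difference of two probabilities is a device of Etessami and Yannakakis \cite{ey}. The perturbation in \S\ref{subsec:parity} is Canny's \cite{canny}, the elimination of inequalities in \S\ref{sec:regions} follows an idea of Motzkin \cite{motzkin}, and the encoding of satisfiability by a univariate polynomial of high degree in \S\ref{sec:hard} is in the spirit of Plaisted \cite{plaisted} and of Perrucci and Sabia \cite{ps}.

\subsection{Main definitions and illustrative examples}

\begin{defn}[\cite{podder}]
Fix a set of colours $[m]=\{1,\ldots,m\}$, a colour for the root, and, for each $j\in[m]$, a law $\chi_j$ on $\mathbb{N}_0^m$ and a non-empty proper subset $S_j$ of $[m]$. Independently for each vertex of colour $j$, the vector counting its children of each colour has law $\chi_j$. From such a vertex, P1 may move the token to a child with colour in $S_j$, and P2 to a child with colour outside $S_j$. The token starts at the root and P1 moves first. A player who has no move loses the normal game and wins the mis\`ere game, and endless play is a draw in both. In the escape game, P1 is called Stopper and P2 Escaper, and Stopper wins iff the play ends.
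\end{defn}

We write $\nw$, $\nl$ and $\nd$ for the probabilities that, under optimal play, P1 wins, loses and draws the normal game. We define $\mw$, $\ml$ and $\md$ likewise for the mis\`ere game, and let $\esw$ be the probability that Stopper wins.

\begin{defn}
Let $\Theta=[0,1]^k$, and let the laws $\chi_j$ depend on $\theta\in\Theta$, the remaining data being fixed. The family is \emph{regular} if each $\chi_j$ has a finite support that is the same for all $\theta\in\Theta$, and its probabilities are real polynomials in $\theta$. A regular family is \emph{elementary} if these polynomials are affine and no vertex has more than $2$ children.
\end{defn}

The bi-type binary tree of \cite{podder} gives an elementary family along any closed segment on which its probabilities are positive. Single-type trees fit into the framework on colouring the generations alternately. Thus Binomial$(n,p)$ offspring, with $p$ in a closed subinterval of $(0,1)$, give a regular family.

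\begin{defn}\label{defn:adm}
The \emph{band} of a pair of functions $w,\ell:[0,1]\to[0,1]$ is
\[
\mathcal{B}=\{(\theta,y): 0\leqslant\theta\leqslant1,\ w(\theta)\leqslant y\leqslant 1-\ell(\theta)\}.
\]
A \emph{crossing} of $\mathcal{B}$ is a real-analytic map $\gamma=(\gamma_1,\gamma_2)$ from an open interval containing $[0,1]$ to $\R^2$, with $\gamma([0,1])\subset\mathcal{B}$, $\gamma_1(\tau)<0$ for $\tau<0$, and $\gamma_1(\tau)>1$ for $\tau>1$. The pair $(w,\ell)$ is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item each of $w$ and $\ell$ is semialgebraic, lower semicontinuous, and either everywhere positive or identically zero;
\item $\mathcal{B}$ has a crossing.
\end{enumerate}
\end{defn}

Note that (A2) implies $w+\ell\leqslant 1$. The height of the band of $(\nw,\nl)$ is the draw probability. For a single-type tree with generating function $G$, a crossing is easy to find: it is the graph of the unique fixed point of the decreasing function $1-G$. With several colours there is no such distinguished fixed point, and a crossing may have to turn back. For example, let $w(\theta)$ and $1-\ell(\theta)$ be the least and the greatest solution $y$ of $\theta=\frac12+(4y-2)^3-(4y-2)$. This pair is admissible, and every crossing runs along the whole S-shaped cubic.

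\subsection{Notation and background}
We write $\min\FP(F)$ and $\max\FP(F)$ for the least and greatest fixed points of a monotone map $F$ of a cube, and $F^{(n)}$ for its $n$-fold composition. We put $h_+=\max(h,0)$.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities, and a function is semialgebraic if its graph is. Sets defined from semialgebraic ones by first order formulas are semialgebraic. A bounded semialgebraic function on $[0,1]$ is analytic outside a finite set, and has a convergent Puiseux expansion on either side of each point; see \cite{bcr}. A \emph{Nash function} on an open box (possibly unbounded) is a function that is analytic and semialgebraic. A Nash function on a closed box is the restriction of one on a larger open box. We use the following three results, for an open box $\Pi$.

\begin{enumerate}[label=(N\arabic*)]
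\item (Artin and Mazur; see [\cite{bcr}, Theorem 8.4.4].) If $H$ is Nash on $\Pi$, there are a Nash map $h:\Pi\to\R^n$ with $h_1=H$ and a polynomial map $P(u,z)$ such that, for all $u\in\Pi$, we have $P(u,h(u))=0$ and $\partial_zP(u,h(u))$ has rank $n$.
\item (Cartan \cite{cartan}.) Suppose analytic functions are given on the sets of an open cover of $\Pi$, and any two agree on the overlap up to a nowhere vanishing analytic factor. Then one analytic function on $\Pi$ agrees with each of them up to such a factor.
\item (Coste, Ruiz and Shiota \cite{crs}; Coste and Shiota \cite{cs}.) If a non-zero Nash function on $\Pi$ is a product $gg'$ of analytic functions, then $g$ is a Nash function times a nowhere vanishing analytic function.
\end{enumerate}

\subsection{Main results and organization of the paper}
Our first result is the classification.

\begin{theorem}\label{thm:main}
Let $k=1$. For functions $w,\ell,w',\ell':[0,1]\to[0,1]$, the following are equivalent:
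\begin{enumerate}[label=(\roman*)]
\item some regular family has $(\nw,\nl,\mw,\ml)=(w,\ell,w',\ell')$;
\item some elementary family has $(\nw,\nl,\mw,\ml)=(w,\ell,w',\ell')$;
\item the pairs $(w,\ell)$ and $(w',\ell')$ are both admissible.
\end{enumerate}
A function from $[0,1]$ to $[0,1]$ equals $\esw$ for some regular family iff it does so for some elementary family, and this happens iff it has the properties listed in \textup{(A1)}.
\end{theorem}

In particular, the normal and mis\`ere games do not constrain each other, and the single-type inequality $\nd\leqslant\md$ fails. The theorem also shows that the draw probability by itself is very flexible, whereas the win probability is rigid wherever draws are absent.

\begin{cor}\label{cor}
Let $k=1$. The following hold for the normal game, and likewise for the mis\`ere game.
\begin{enumerate}[label=(\alph*)]
\item A function $d:[0,1]\to[0,1]$ equals $\nd$ for some regular family iff it is semialgebraic, upper semicontinuous, and either everywhere less than $1$ or identically $1$.
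\item In a regular family, all the points $(\theta,\nw(\theta))$ with $\nd(\theta)=0$ lie on a single analytic path, contained in a single irreducible algebraic curve.
\item In a regular family, suppose that $\nd=0$ near $\theta_1\in(0,1)$ and that $\nw$ has a finite one-sided derivative at $\theta_1$. Then $\nw$ is differentiable at $\theta_1$.
\end{enumerate}
\end{cor}

By (a), the exponents with which draws can appear continuously are exactly the positive rationals. By (b), if $\nw=\frac13$ on one interval without draws, then $\nw=\frac13$ at every parameter without draws, however many transitions lie in between.

The next result describes the phase diagrams for any number of parameters.

\begin{theorem}\label{thm:regions}
Let $k\geqslant1$. In a regular family, the sets $\{\nd>0\}$, $\{\md>0\}$ and $\{\esw<1\}$ are semialgebraic. Conversely, each semialgebraic subset of $[0,1]^k$ equals both $\{\nd>0\}$ and $\{\md>0\}$ for some elementary family, and equals $\{\esw<1\}$ for some elementary family.
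\end{theorem}

Our last result concerns a single law. Call a tree \emph{fair} if, for each colour, either the offspring is deterministic with at most $2$ children, or there is exactly one child, whose colour is decided by a fair coin. Such a tree is specified by listing the rule for each colour.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. Given a fair tree, with any number of colours, and the sets $S_j$, it is NP-hard to distinguish $\nd=0$ from $\nd>1-\epsilon$. The same is true of $\md$ and of $1-\esw$.
\end{theorem}

\begin{remark}
Our proof of (A2) uses both the finiteness and the constancy of the supports, and we make no claim about Poisson offspring. For $k\geqslant2$ we classify the draw regions, but not the outcome functions.
\end{remark}

The necessity and sufficiency parts of Theorem~\ref{thm:main} are proved in \S\ref{sec:nec} and \S\ref{sec:suff} respectively. Corollary~\ref{cor} and Theorem~\ref{thm:regions} are proved in \S\ref{sec:regions}, and Theorem~\ref{thm:hard} in \S\ref{sec:hard}. The last proof needs only \S\ref{subsec:systems}, \S\ref{subsec:pairs} and the fixed point description at the start of \S\ref{subsec:faces}.

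\section{Proof of Theorem~\ref{thm:main}: necessity}\label{sec:nec}

\subsection{The recursion and its invariant faces}\label{subsec:faces}
Fix a regular family and one of the three games. Start from a vertex of colour $j$ and stop the game after two rounds, declaring each grandchild of colour $i$ a win for P1, independently, with probability $x_i$, and a loss otherwise. Let $F_j(\theta,x)$ be the probability that P1 wins this stopped game. Then $F$ is a polynomial map, and $F_\theta=F(\theta,\cdot)$ is a monotone map of $[0,1]^m$. By [\cite{podder}, Theorem 1.3 and its proof], the vector of win probabilities of P1, indexed by the colour of the root, is
\[
\min\FP(F_\theta)=\lim_{n\to\infty}F_\theta^{(n)}(\mathbf{0}).
\]
In the normal and mis\`ere games, the vector of probabilities that she does not lose is $\max\FP(F_\theta)=\lim_n F_\theta^{(n)}(\mathbf{1})$. Hence, for every $k$, the win and loss probabilities are semialgebraic. They are lower semicontinuous, being increasing limits of polynomials.

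Now let $k=1$. The offspring probabilities stay positive on a bounded open interval $I\supset[0,1]$, and we let $\theta$ range over $I$. We have $F_j(\theta,x)>0$ iff P1 wins the stopped game for some possible first two generations, when all grandchildren with colours in $\{i:x_i>0\}$ are declared wins. So the set of zero coordinates of $F_\theta(x)$ is an increasing function of the set of zero coordinates of $x$, and does not otherwise depend on $x$ or $\theta$. The same holds for coordinates equal to $1$.

Consequently, the set $Z_0$ of zero coordinates of $\min\FP(F_\theta)$ does not depend on $\theta$, nor does the set of unit coordinates of $\max\FP(F_\theta)$. This proves (A1), and the necessity of the condition on $\esw$.

It also follows that $F_\theta$ preserves the face $\{x:x_i=0\text{ for }i\in Z_0\}$. Iteration from the top of this face gives the greatest fixed point $x^*(\theta)$ in it. The set $Z_1$ of unit coordinates of $x^*(\theta)$ does not depend on $\theta$, and $F_\theta$ preserves the smaller face
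\begin{equation}\label{eq:face}
\{x: x_i=0\text{ for }i\in Z_0,\ x_i=1\text{ for }i\in Z_1\}.
\end{equation}
Any fixed point in \eqref{eq:face} lies between $\min\FP(F_\theta)$ and $x^*(\theta)$, so its remaining coordinates lie in $(0,1)$.

The root coordinate of any fixed point gives a point of the band. If \eqref{eq:face} is a single point, we therefore have a horizontal crossing. Otherwise, (A2) follows by applying the next proposition to that face.

\subsection{An analytic path of fixed points}\label{subsec:parity}

\begin{prop}\label{prop:path}
Let $F(\theta,x)$ be a real polynomial map. Suppose that for each $\theta\in I$, the map $F_\theta$ sends $[0,1]^n$ to itself and has no fixed point on the boundary. Then there is an analytic path $\tau\mapsto(\theta(\tau),x(\tau))\in I\times(0,1)^n$, defined near $[0,1]$, with $F(\theta(\tau),x(\tau))=x(\tau)$, such that $\theta(\tau)$ lies in $[0,1]$ for $\tau\in[0,1]$, is negative for $\tau<0$, and exceeds $1$ for $\tau>1$.
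\end{prop}

\begin{proof}
The fixed points need not be isolated, so we first select an algebraic curve of fixed points that meets one fibre an odd number of times.

Put $G=x-F$ and $\Omega=(0,1)^n$. Let $K_0\subset\R$ be the countable field generated by the coefficients of $G$. Choose $\theta_0\in(0,1)$ transcendental over $K_0$, and let $K=K_0(\theta_0)$. Take $D>\deg G$, and for $s>0$ consider the equations
\begin{equation}\label{eq:pert}
G_i(\theta_0,x)+s\,x_i^D=0,\qquad i\in[n].
\end{equation}
The quotient of $K[s,s^{-1}][x]$ by these equations is a free module, with the monomials having all exponents below $D$ as a basis. So \eqref{eq:pert} has $D^n$ complex solutions $z$, counted with multiplicity. For indeterminates $T$ and $v=(v_1,\ldots,v_n)$, the product
\[
R_s(T,v)=\prod_z (T-v\cdot z)
\]
is the characteristic polynomial of multiplication by $v\cdot x$, and so has coefficients in $K[s,s^{-1}]$. For a suitable integer $e$, the polynomial $s^eR_s$ tends to a non-zero $R_0\in K[T,v]$ as $s\to0$.

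Pass to a sequence $s\downarrow0$ along which each of the $D^n$ linear factors, scaled to have norm $1$, converges. Then $R_0$ is a constant times the product of the limiting factors. Those that involve $T$ are, up to scale, the forms $T-v\cdot z$, where $z$ runs over the multiset $\mathcal{Z}$ of finite limits of solutions of \eqref{eq:pert}. By unique factorization, $\mathcal{Z}$ is invariant under the automorphisms of $\CC$ that fix $K$. Each $z\in\mathcal{Z}$ satisfies $G(\theta_0,z)=0$.

The map $G(\theta_0,\cdot)$ has Brouwer degree $1$ on $\Omega$, as we see by deforming $F$ linearly to the centre of the cube. The same holds for \eqref{eq:pert} when $s$ is small. The local degree at a real solution has the parity of its multiplicity, because a generic real perturbation splits it into that many simple solutions, with the non-real ones in conjugate pairs. So an odd number of solutions of \eqref{eq:pert}, counted with multiplicity, lie in $\Omega$. Their limits lie in $\Omega$, since there is no fixed point on the boundary. The other solutions tending to points of $\Omega$ are eventually non-real, and come in conjugate pairs. Hence $\mathcal{Z}$ has an odd number of elements in $\Omega$, and so does some orbit $O\subset\mathcal{Z}$.

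The points of $O$ are algebraic over $K$, as $O$ is finite. Fix $z\in O$, and let $C\subset\CC^{1+n}$ be the common zero set of all polynomials over $K_0$ that vanish at $(\theta_0,z)$. This is an algebraic curve defined over $K_0$ and contained in $\{G=0\}$. Its fibre over $\theta_0$ is $O$. Its components are conjugate over $K_0$, so $\theta$ is non-constant on each of them. The singular points of $C$ and the critical points of $\theta$ on $C$ form a finite set defined over $K_0$. None of them lies over the transcendental number $\theta_0$.

Let $\nu:\widetilde C\to C$ be the normalization. The real points of $\widetilde C$ form a one-dimensional analytic manifold, and $\nu$ is proper and is an isomorphism over the non-singular points. Let $N$ be the open set of real points that $\nu$ maps into $I\times\Omega$. The map $\theta:N\to I$ is proper, again because there is no fixed point on the boundary. It has $\theta_0$ as a regular value with an odd number of preimages. So $\theta-\theta_0$ changes sign an odd number of times on some component of $N$. That component cannot be a circle. It is therefore a line, at whose two ends $\theta$ tends to the two ends of $I$.

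Parametrize the line analytically, from left to right. Let $\tau_1=\inf\{\tau:\theta(\tau)>1\}$ and $\tau_0=\sup\{\tau<\tau_1:\theta(\tau)<0\}$. Rescaling $[\tau_0,\tau_1]$ to $[0,1]$ gives the required path.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: sufficiency}\label{sec:suff}

We first translate games into systems of equations, and show that such a system can have the zeros of any suitable Nash function as its solutions. We then realize a single function. Finally, we use the crossing to realize a narrower band, and widen it to the given one.

\subsection{From equations to games}\label{subsec:systems}
Here $k$ is arbitrary. Write $a\wedge b=ab$ and $a\vee b=a+b-ab$. A \emph{formula} is built from variables and the constants $0$ and $1$ by means of $\wedge$, $\vee$ and mixtures $\rho a+(1-\rho)b$. The weight $\rho$ is an affine function from $\Theta$ to $(0,1)$, possibly constant. Any convex combination of formulas is a formula.

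A \emph{system} is a finite list of equations $x_i=f_i(x)$, with each $f_i$ a formula, to be solved in the unit cube. One variable is the \emph{output}. Formulas are monotone, so there are a least and a greatest solution for each $\theta$. Their outputs $L(\theta)$ and $U(\theta)$ are the \emph{lower} and \emph{upper values}, and we say that the system has values $(L,U)$.

A system may also have \emph{inputs}, which are variables without equations. Suppose that we substitute outputs of other systems for them. By monotonicity, the least solution of the combined system is found by taking the least solutions of those systems first, and then the least solution for the resulting inputs. The same holds for greatest solutions. The \emph{dual} of a system is obtained by exchanging $\wedge$ with $\vee$ and $0$ with $1$. It has values $(1-U,1-L)$.

We shall use two small systems with input $b$:
\begin{align}
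y&=\tfrac23(y\vee b)+\tfrac13(y\wedge y), \label{eq:clamp}\\
y&=\tfrac12 b+\tfrac12(y\wedge y). \label{eq:sqrt}
\end{align}
The first says $(1-y)(2b-y)=0$, so its least solution is $\min(1,2b)$ and its greatest is $1$. The second has the unique solution $1-\sqrt{1-b}$.

\begin{lemma}\label{lem:game}
Given systems with values $(L,U)$ and $(L',U')$, there is an elementary family with $(\nw,\nl,\mw,\ml)=(L,1-U,L',1-U')$, and an elementary family with $\esw=L$. The number of colours is linear in the total length of the systems. If all weights equal $\frac12$, the trees are fair.
\end{lemma}

\begin{proof}
By naming subformulas, we may assume that each equation has a constant or a single operation on its right side. Use the colours $(i,1)$ and $(i,2)$ for each variable $x_i$. For every colour, let P1 be permitted to move to the colours $(\cdot,2)$, so that P2 moves to the colours $(\cdot,1)$. According to the equation for $x_i$, we specify the offspring of one of its two colours:
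\begin{itemize}
\item if $x_i=0$, then $(i,1)$ has no child, and if $x_i=1$, then $(i,2)$ has no child;
\item if $x_i=x_j\vee x_l$, then $(i,1)$ has two children, of colours $(j,2)$ and $(l,2)$;
\item if $x_i=x_j\wedge x_l$, then $(i,2)$ has two children, of colours $(j,1)$ and $(l,1)$;
\item if $x_i=\rho x_j+(1-\rho)x_l$, then $(i,1)$ has one child, of colour $(j,2)$ with probability $\rho$ and $(l,2)$ otherwise.
\end{itemize}
The other colour of $x_i$ has exactly one child, of the colour just specified. The root has colour $(o,1)$, where $x_o$ is the output.

It is always P$a$'s turn at a colour $(i,a)$, and all the children are permissible for her. In the normal game, the one-round recursions for the probabilities that P1 wins say that the colours $(i,1)$ and $(i,2)$ share a value $x_i$, and that these values solve the system. The map $F$ of \S\ref{subsec:faces}, on the colours $(i,1)$, is the composition of two such rounds. Its fixed points thus correspond to the solutions, and $(\nw,\nl)=(L,1-U)$.

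The mis\`ere game on the same tree corresponds to the system with the constants $0$ and $1$ exchanged. Let $X$ be the output of the first given system, and $X'$ that of the second with its constants exchanged. Apply the construction to $(X\wedge1)\vee(X'\wedge0)$. The normal game then sees only the first system, and the mis\`ere game only the second.

For the escape game, give each childless colour $(i,1)$ a single child of colour $(i,2)$. This replaces $x_i=0$ by $x_i=x_i$, and leaves the least solution unchanged.
\end{proof}

\subsection{Arithmetic with pairs}\label{subsec:pairs}
Formulas cannot subtract, so we work with pairs $(p,q)$ and keep track of the \emph{difference} $p-q$ and the \emph{sum} $p+q$. Exchanging the entries negates the difference, and mixtures of pairs act linearly on both quantities. The \emph{product} of $(p,q)$ and $(p',q')$ is the pair
\begin{align*}
p''&=\tfrac14\big[(p\wedge p')+(q\wedge q')+(p\vee q')+(q\vee p')\big],\\
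q''&=\tfrac14\big[(p\wedge q')+(q\wedge p')+(p\vee p')+(q\vee q')\big].
\end{align*}
Expanding gives
\begin{equation}\label{eq:prod}
p''-q''=\tfrac12(p-q)(p'-q'),\qquad p''+q''=\tfrac12\big[(p+q)+(p'+q')\big].
\end{equation}
The second identity matters: the sums evolve linearly, whatever the differences do, and this will let us cancel them exactly.

\subsection{Prescribing the solutions of a system}
We need to know that small polynomials are differences of formulas, with a bound that does not depend on the degree.

\begin{lemma}\label{lem:norm}
Let $W\subset\CC^d$ be the product of $d$ copies of a filled ellipse with foci $0$ and $1$. There is $\delta>0$ such that every real polynomial $c(u_1,\ldots,u_d)$ with $\sup_W|c|\leqslant\delta$ is the difference of a pair of formulas in $u$ with constant weights.
\end{lemma}

\begin{proof}
For a complex polynomial $c$, let $\|c\|$ be the infimum of $\sum|a_i|$ over all ways of writing $c=\sum a_if_i$, with $a_i\in\CC$ and $f_i$ formulas with constant weights. This is finite, since monomials are formulas. It is at least the supremum of $|c|$ on $[0,1]^d$, and it is submultiplicative. The completion is therefore a commutative unital Banach algebra.

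Let $\lambda$ be in the spectrum of $u_i$, so that some character sends $u_i$ to $\lambda$. Characters have modulus at most $1$ on formulas. Applying this to $u_i$ and to $1-(1-u_i^a)^b$, and letting $b\to\infty$, we get $|\lambda|\leqslant1$ and $|1-\lambda^a|\leqslant1$ for all $a\geqslant1$. So no power of $\lambda$ has negative real part, and $\lambda\in[0,1]$.

The resolvents $(z-u_i)^{-1}$ are thus bounded for $z$ on the boundary of the ellipse. Cauchy's formula, applied in each variable, gives $\|c\|\leqslant C\sup_W|c|$ for all polynomials $c$. If $c$ is real and $\|c\|<1$, then $c=\sum a_if_i$ with $a_i$ real and $\sum|a_i|<1$. The positive and negative parts of this sum are convex combinations of $0$ and the $f_i$.
\end{proof}

\begin{prop}\label{prop:root}
Let $Q(t,y)$ be a Nash function on $[0,1]^r\times[0,1]$ with $Q(t,0)>0>Q(t,1)$ for all $t$. There is a system with inputs $t_1,\bar t_1,\ldots,t_r,\bar t_r$ such that, whenever $\bar t_i=1-t_i$ for all $i$, the outputs of its solutions are exactly the zeros of $Q(t,\cdot)$ in $[0,1]$.
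\end{prop}

\begin{proof}
On multiplying $Q$ by the positive function $(1-y)/Q(t,0)-y/Q(t,1)$, we may assume that
\begin{equation}\label{eq:normal}
Q=1-2y+y(1-y)H,
\end{equation}
with $H$ Nash. Write $u=(t,y)$. Call a function of $u$ \emph{attainable} if it is the output of a system with inputs $t,\bar t,y$ that has a unique solution whenever $\bar t=1-t$. Let $\mathcal{K}$ be the set of functions $R$ such that $y+\epsilon R$ is attainable for some $\epsilon>0$. Taking mixtures shows that $\mathcal{K}$ is a convex cone. It suffices to prove $Q\in\mathcal{K}$, for we can then add the equation $y=y+\epsilon Q$ and make $y$ the output.

The constant $\frac12$ shows that $1-2y\in\mathcal{K}$. Since
\begin{equation}\label{eq:mult}
y\vee(y\wedge b)=y+y(1-y)b,
\end{equation}
we have $y(1-y)b\in\mathcal{K}$ for every attainable $b$.

\emph{Step 1: $y(1-y)R\in\mathcal{K}$ for every polynomial $R(u)$.} The choices $b=1$ and $b=y$ give this for $R=1$ and $R=y$. The formulas $y^2$ and $y^3$ give it for $R=-1$ and $R=-1-y$. Hence it holds for all affine functions of $y$. The pairs $(1,0)$, $(y,0)$ and $(t_i,\bar t_i)$ have differences $1$, $y$ and $2t_i-1$, and their sums are affine in $y$. By \S\ref{subsec:pairs}, any polynomial $R$ therefore has a positive multiple that is the difference of a pair whose sum is affine in $y$. The first entry of that pair is a positive multiple of $R$ plus an affine function of $y$. We take it as $b$, and cancel the affine part.

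\emph{Step 2: a contraction that determines $H$.} Let $h$ and $P$ be as in (N1), and let $J(u)=\partial_zP(u,h(u))$. The maps $h$ and $J^+=(J^{\mathsf T}J)^{-1}J^{\mathsf T}$ extend holomorphically to a neighbourhood of some $W$ as in Lemma~\ref{lem:norm}. As $W$ is compact and convex, they are uniform limits on $W$ of polynomial maps, which may be taken real. For small $\eta>0$, choose real polynomial maps $\tilde h$ and $M$ with $|\tilde h-h|\leqslant\eta^2$ and $|M-J^+|\leqslant\eta$ on $W$. Define
\[
\Psi(u,\zeta)=\zeta-\eta^{-1}M(u)\,P\big(u,\tilde h(u)+\eta\zeta\big),\qquad \Psi_j=\sum_\alpha c_{j,\alpha}(u)\,\zeta^\alpha .
\]
Here $\zeta^\alpha$ runs over the monomials of degree at most $\deg P$. Their number $N$ does not depend on $\eta$. The constant term of $\Psi$ is $-\eta^{-1}MP(u,\tilde h)$, the linear part is $\mathrm{Id}-M\partial_zP(u,\tilde h)$, and the terms of degree $i\geqslant2$ carry a factor $\eta^{i-1}$. So every $c_{j,\alpha}$ is $O(\eta)$ on $W$. For small $\eta$ and $u$ in the real cube, $\Psi(u,\cdot)$ is thus a contraction of $[-1,1]^n$. Its unique fixed point is $(h-\tilde h)/\eta$.

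\emph{Step 3: realizing the contraction.} Introduce variables $p_j$ and $q_j$ for $j\in[n]$, and put $\zeta_j=p_j-q_j$ and $\mu_j=p_j+q_j$. For small $\eta$, Lemma~\ref{lem:norm} gives a pair of formulas in $u$ with difference $(N+1)2^{|\alpha|}c_{j,\alpha}$. Multiply it successively by $\alpha_i$ copies of $(p_i,q_i)$, for each $i$. By \eqref{eq:prod}, the result has difference $(N+1)c_{j,\alpha}\zeta^\alpha$. Let the equations for $(p_j,q_j)$ say that this pair is the average of these $N$ pairs and the pair $(0,0)$.

By \eqref{eq:prod}, every solution satisfies
\[
\zeta=\Psi(u,\zeta),\qquad \mu=a(u)+B\mu,
\]
where $a$ is a polynomial map and $B$ is a constant non-negative matrix with row sums less than $1$. So the solution is unique, and $\mu$ is a polynomial in $u$. The function $p_1=(\mu_1+\zeta_1)/2$ is therefore attainable, and it equals $H/(2\eta)$ plus a polynomial. By \eqref{eq:mult} and Step 1, $y(1-y)H\in\mathcal{K}$. Hence $Q\in\mathcal{K}$.
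\end{proof}

For $\eta>0$, the functions $t_i=(\theta_i+\eta)/(1+2\eta)$ and $1-t_i$ are formulas. So Proposition~\ref{prop:root} has the following special case: if $Q(\theta,y)$ is Nash on $\Theta\times[0,1]$ and $Q(\theta,0)>0>Q(\theta,1)$, then the least and greatest zeros of $Q(\theta,\cdot)$ in $[0,1]$ are the values of a system.

\subsection{Prescribing one function}
For the rest of this section, $k=1$.

\begin{prop}\label{prop:one}
For every lower semicontinuous semialgebraic $f:[0,1]\to(0,1]$, there is a system with values $(f,1)$.
\end{prop}

\begin{proof}
Let $\mathcal{N}$ be the set of functions $h$ on $[0,1]$ such that $\frac12+\epsilon h$ is the lower value of a system for some $\epsilon>0$, and hence for all smaller $\epsilon$. This is a convex cone. The vector space $\mathcal{R}=\mathcal{N}\cap(-\mathcal{N})$ contains the affine functions. Its members are continuous, because lower values are lower semicontinuous. We show in Steps 1--3 that $\mathcal{R}$ contains every continuous semialgebraic function.

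\emph{Step 1: Nash functions and odd roots.} Let $h_1,\ldots,h_r\in\mathcal{R}$. Then $t_i=\frac12+\epsilon h_i$ and $\bar t_i=\frac12-\epsilon h_i$ are lower values. Substituting them in Proposition~\ref{prop:root} shows that the least zero of $Q(t,\cdot)$ is a lower value, for any $Q$ allowed there. For a Nash function $\varphi$ on $\R^r$ and small $\epsilon'$, the choices $Q=\frac12\pm\epsilon'\varphi\big((t-\frac12)/\epsilon\big)-y$ give $\varphi(h_1,\ldots,h_r)\in\mathcal{R}$. In particular, $\mathcal{R}$ is an algebra. For odd $n$, the choices $Q=\pm(2t_1-1)-2(2y-1)^n$ give $h_1^{1/n}\in\mathcal{R}$.

\emph{Step 2: square roots.} Suppose that $v\geqslant0$ and $-v\in\mathcal{N}$. By \eqref{eq:clamp}, $1-2\epsilon v$ is a lower value. Using $\vee$ and \eqref{eq:sqrt}, so are $1-(2\epsilon v)^j$ for $j\in\mathbb{N}$ and $1-\sqrt{2\epsilon v}$. Halving these functions, we see that $-v^j$ and $-\sqrt v$ lie in $\mathcal{N}$.

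Now let $h\in\mathcal{R}$ with $0\leqslant h\leqslant1$. Taking $v=h$ and then $v=\sqrt h$, we get $-\sqrt h\in\mathcal{N}$ and $-h^{3/2}\in\mathcal{N}$. Taking $v=\sqrt h-h\geqslant0$, we get
\[
-v^2=2h^{3/2}-h-h^2\in\mathcal{N},
\]
and so $h^{3/2}\in\mathcal{N}$. Thus $h^{3/2}\in\mathcal{R}$, and its cube root $\sqrt h$ is in $\mathcal{R}$.

It follows that $\mathcal{R}$ contains all roots of its non-negative members, and is closed under $h\mapsto h_+=(h+\sqrt{h^2})/2$. If $h\in\mathcal{R}$ has minimum $c>0$, then $1/h=1/\big(c+(\sqrt{h-c})^2\big)$ lies in $\mathcal{R}$ by Step 1.

\emph{Step 3: continuous functions.} A continuous semialgebraic function on $[0,1]$ is a finite sum of such functions $v$, each of which is analytic on an interval $(a,b)$ and constant on either side of it. For such a $v$, put
\[
s=\frac{(\theta-a)_+^{1/N}}{(\theta-a)_+^{1/N}+(b-\theta)_+^{1/N}}\in\mathcal{R}.
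\]
On $[a,b]$ we have $\theta=\big(a(1-s)^N+bs^N\big)/\big((1-s)^N+s^N\big)$. Let $N$ be a common denominator for the Puiseux expansions of $v$ at $a$ and $b$. Then $v=\varphi(s)$, with $\varphi$ Nash on some interval $(-\eta,1+\eta)$. The map $\psi(s)=(1+\eta-s)^{-1}-(s+\eta)^{-1}$ is a Nash diffeomorphism of that interval onto $\R$. We have $\psi(s)\in\mathcal{R}$ by Step 2, and so $v=(\varphi\circ\psi^{-1})(\psi(s))\in\mathcal{R}$ by Step 1.

\emph{Step 4: semicontinuous functions.} The function $f$ is bounded away from $0$ and has finitely many discontinuities. Let $I_1,\ldots,I_n$ be these points together with the closed intervals into which they cut $[0,1]$. By lower semicontinuity, there are continuous semialgebraic $f_j:[0,1]\to(0,\frac12]$ with $f(\theta)/2=\min\{f_j(\theta):\theta\in I_j\}$. So $f/2$ is the least zero of
\[
\big(\tfrac34-y\big)\prod_{j=1}^n\Big[\big(y-f_j(\theta)\big)^2+\dist(\theta,I_j)\Big].
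\]
This polynomial in $y$ is positive at $0$ and negative at $1$. Normalize it as in \eqref{eq:normal}, so that $H=\sum_ih_iy^i$ with $h_i$ continuous and semialgebraic, hence in $\mathcal{R}$. Writing $h_i=(t_i-\frac12)/\epsilon$, we conclude as in Step 1 that $f/2$ is a lower value. Then \eqref{eq:clamp} gives the values $(f,1)$.
\end{proof}

The system $y=y$ has values $(0,1)$. Together with Lemma~\ref{lem:game}, this completes the proof of the assertion about the escape game.

\subsection{Prescribing both functions}
Let $(w,\ell)$ be admissible, and put $L=w$ and $U=1-\ell$. The band $\mathcal{B}$ is compact and semialgebraic. By Lemma~\ref{lem:game}, it remains to find a system with values $(L,U)$.

\begin{lemma}\label{lem:alg}
The band has a crossing that lies on an irreducible algebraic curve.
\end{lemma}

\begin{proof}
Let $\gamma$ be a crossing, and let $P_0\neq0$ be a polynomial that vanishes on $\partial\mathcal{B}$ and is divisible by $\theta(1-\theta)$. Suppose that $P_0\circ\gamma\not\equiv0$, and let $\Delta(\tau)$ be the monic polynomial whose roots are the zeros of $P_0\circ\gamma$ in $[0,1]$, with multiplicity. By Hermite interpolation and Weierstrass approximation, there is a polynomial path $\gamma+\Delta e$, with $e$ analytic and as small on $[0,1]$ as we wish. For $s\in[0,1]$,
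\[
P_0(\gamma+s\Delta e)=\Delta\cdot\big((P_0\circ\gamma)/\Delta+O(|e|)\big).
\]
So wherever $\Delta\neq0$, the segment from $\gamma$ to $\gamma+\Delta e$ avoids $\partial\mathcal{B}$. Hence $\gamma+\Delta e$ maps $[0,1]$ into $\mathcal{B}$. The quotients $\Delta/\gamma_1$ and $\Delta/(1-\gamma_1)$ are analytic, so the sign conditions near $\tau=0$ and $\tau=1$ are kept.

Thus there is a crossing on which $P_0$ vanishes, or else a polynomial crossing. Either way, some non-zero polynomial vanishes on a crossing. By analyticity, so does one of its irreducible factors.
\end{proof}

If $\ell\equiv0$ or $w\equiv0$, the required system is given by Proposition~\ref{prop:one}, its dual, or $y=y$. So assume from now on that $0<L\leqslant U<1$.

\begin{lemma}\label{lem:g}
There is a Nash function $g$ on $[0,1]^2$, with all its zeros in $\mathcal{B}$, such that $g(\theta,0)>0>g(\theta,1)$ for all $\theta$.
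\end{lemma}

\begin{proof}
Let $\gamma$ be a crossing on the curve $C=\{P=0\}$, with $P$ real and irreducible. The difficulty is that other branches of $C$ may leave the band. Let $\nu:\widetilde C\to C$ be the normalization. The path $\gamma$ lifts to a path $\tilde\gamma$ in the one-dimensional manifold of real points of $\widetilde C$. The set $\tilde\gamma([0,1])$ contains a closed arc $A$ joining $\tilde\gamma(0)$ to $\tilde\gamma(1)$, and $\nu(A)\subset\mathcal{B}$. The functions $\theta$ and $\theta-1$ change sign on this manifold at the respective ends of $A$, because they do so along $\gamma$. For small $\eta$, we can therefore prolong $A$ to an open arc $A'$, on whose two new pieces $\theta$ runs monotonically through $(-\eta,0)$ and $(1,1+\eta)$. Then $\nu$ maps $A'$ properly into the strip $\Pi=(-\eta,1+\eta)\times\R$, and $0<y<1$ on the image.

Each point of $A'$ corresponds to a real branch of $C$. This is a prime real-analytic factor of the germ of $P$ at the image point, and its real zeros are the image of a neighbourhood in $A'$. At each point of $\Pi$, take the product of the factors belonging to its preimages in $A'$, the empty product being $1$. By properness, these local functions agree on overlaps up to nowhere vanishing factors. By (N2) they come from one analytic function $g$ on $\Pi$, which divides $P$. By (N3) we may take $g$ to be Nash. Its zero set is $\nu(A')$.

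For all but finitely many $\theta\in[0,1]$, the zeros of $g(\theta,\cdot)$ are simple, and correspond one-to-one to the points where $A'$ passes through the level $\theta$. Their number is odd, so $g(\theta,0)$ and $g(\theta,1)$ have opposite signs. Neither function ever vanishes, so $g$ or $-g$ is as required.
\end{proof}

Let $L_0$ and $U_0$ be the least and greatest zeros of $g(\theta,\cdot)$. They are semialgebraic, respectively lower and upper semicontinuous, and $L\leqslant L_0\leqslant U_0\leqslant U$. We would like to multiply $L_0$ by $L/L_0$, using Proposition~\ref{prop:one}. This quotient may fail to be lower semicontinuous where $L_0$ jumps, so we first add some closed curves to the zero set.

Let $a<1$ be a discontinuity of $L_0$ at which the right limits satisfy $L(a+)<L_0(a+)$. Choose $b>a$ so close to $a$ that $L$ and $L_0$ are analytic at all points of $(a,b]$, with $L<L_0$ there. Put $s=(\theta-a)^{1/N}$ and $s_1=(b-a)^{1/N}$, with $N$ odd. If $N$ is large, the Puiseux expansions show that $L$ and $L_0$, extended by their right limits, are $C^1$ functions of $s\in[0,s_1]$. Approximate $L+(L_0-L)s/s_1$ in $C^1$ by a polynomial $\varphi(s)$ with the same values at $0$ and $s_1$. Then, for some $\kappa>0$,
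\[
\varphi-L\geqslant\kappa s\quad\text{and}\quad L_0-\varphi\geqslant\kappa(s_1-s)\quad\text{on }[0,s_1].
\]
Define
\[
E(s,y)=\big(y-\varphi(s)\big)^2-\kappa^2s^3(s_1-s)^3 .
\]
In the $(\theta,y)$-plane, $\{E\leqslant0\}$ is a thin lens over $[a,b]$, with tips $(a,L(a+))$ and $(b,L_0(b))$. As $s_1\leqslant1$, it lies between the graphs of $L$ and $L_0$ over $(a,b]$, and hence in $\mathcal{B}$. In particular, $E(s,0)$ and $E(s,1)$ are positive for all real $s$.

Add such a lens on each side of each discontinuity of $L_0$ on which the limits of $L$ and $L_0$ differ, using non-overlapping intervals. Do the same between $U_0$ and $U$ at the discontinuities of $U_0$. Let $Q$ be the product of $g$ and all the functions $E$, and let $L_1$ and $U_1$ be its least and greatest zeros in $y\in[0,1]$.

There is a system with values $(L_1,U_1)$. Indeed, for each lens, $t=\frac12+\frac s4$ is the only zero in $[0,1]$ of $\pm(\theta-a)-(4t-2)^N$, where the sign depends on the side of $a$. By Proposition~\ref{prop:root} and duality, there are systems with values $(t,t)$ and $(1-t,1-t)$. Regard $Q$ as a Nash function of $y$, of these variables $t$, and of $(\theta+\eta)/(1+2\eta)$ for a small $\eta$. It has the required signs at $y=0$ and $y=1$ on the whole cube, so Proposition~\ref{prop:root} applies once more. Let $X$ be the output of the resulting system.

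We have $L\leqslant L_1\leqslant U_1\leqslant U$. The upper lenses do not affect $L_1$, and each lower lens joins the graph of $L_0$ at its tip $b$. So $L_1$ is continuous except at the discontinuities of $L_0$, and at these it has the same one-sided limits as $L$. Hence $L/L_1$ is a lower semicontinuous semialgebraic function with values in $(0,1]$. By symmetry, so is $(1-U)/(1-U_1)$. Proposition~\ref{prop:one} and its dual give systems with outputs $Y$ and $Z$, and with values
\[
\Big(\frac{L}{L_1},\,1\Big)\quad\text{and}\quad\Big(0,\,1-\frac{1-U}{1-U_1}\Big)
\]
respectively. Then $(X\wedge Y)\vee Z$ has values $(L,U)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:regions}}\label{sec:regions}

\subsection{Proof of Corollary~\ref{cor}}
The conditions in (a) are necessary by (A1). For sufficiency, take $w=\ell=(1-d)/2$. The line $y=\frac12$ is a crossing.

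A crossing passes over every $\theta\in[0,1]$. Where $\nd(\theta)=0$, it must pass through $(\theta,\nw(\theta))$. So (b) follows from Lemma~\ref{lem:alg}.

For (c), choose $\tau_1$ at which $\gamma_1-\theta_1$ changes sign. Near $\tau_1$ we have $\gamma_2=\nw\circ\gamma_1$. The difference quotient $(\gamma_2-\gamma_2(\tau_1))/(\gamma_1-\theta_1)$ is meromorphic at $\tau_1$. If it has a finite limit on one side, it has the same limit on the other. \qed

\subsection{Proof of Theorem~\ref{thm:regions}}
The three sets are semialgebraic by \S\ref{subsec:faces}. Conversely, a semialgebraic set $S\subset\Theta$ is a finite union of sets
\begin{equation}\label{eq:basic}
\{\theta\in\Theta: h=0,\ g_1>0,\ldots,g_r>0\},
\end{equation}
with $r\geqslant1$ and $h,g_i$ polynomials. After replacing $g_r$ by $g_rg_1^2\cdots g_{r-1}^2$, we may assume that $g_r$ vanishes wherever some $g_i$ does.

Put $E_0(\theta,z)=z$. Given $E_{i-1}$, monic of degree $2^{i-1}$ in $z$, choose $K_i$ larger than the moduli of all its roots for $\theta\in\Theta$. Let
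\[
E_i(\theta,z)=g_i^{\,2^{i-1}}E_{i-1}\big(\theta,\ z^2/g_i-K_i\big).
\]
This is a polynomial in $(\theta,z)$, and it is even and monic of degree $2^i$ in $z$. If $g_i=0$, its only root is $0$. If $g_i\neq0$, its real roots are the real solutions of $z^2=g_i(K_i+z')$, with $z'$ a real root of $E_{i-1}$. These are non-zero, and they exist iff $g_i>0$ and $E_{i-1}$ has a real root. Hence $E=E_r^2+h^2$ has a non-zero real root exactly when $\theta$ belongs to \eqref{eq:basic}.

Let $Q(\theta,y)=(1-2y)\prod E\big(\theta,K(2y-1)\big)$, where the product runs over the sets \eqref{eq:basic} and $K$ exceeds all the real roots of the polynomials $E$. Then $Q(\theta,0)>0>Q(\theta,1)$, and the zeros of $Q(\theta,\cdot)$ are symmetric about $\frac12$. By Proposition~\ref{prop:root}, there is a system with $L=U=\frac12$ outside $S$ and $L<\frac12<U$ on $S$. Lemma~\ref{lem:game} gives the claim for the normal and mis\`ere games. For the escape game, we first feed the output into \eqref{eq:clamp}. The new lower value $2L$ is less than $1$ exactly on $S$. \qed

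\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

\subsection{An efficient version of Proposition~\ref{prop:root}}

\begin{lemma}\label{lem:slp}
Let $H(y)$ be computed from $1$ and $y$ by a sequence of $N$ additions, subtractions and multiplications. In polynomial time one can construct a system of length $O(N+1)$, with all weights equal to $\frac12$, whose values are the least and greatest zeros in $[0,1]$ of $1-2y+y(1-y)H(y)$.
\end{lemma}

\begin{proof}
For each intermediate result $R(y)$, we construct three things from $y$, by equations without cycles: a pair of variables with difference $DR$, a pair with difference $D$, and a variable equal to $D$ that does not involve $y$. Here $D>0$ is a power of $\frac12$ that depends on the step. All pairs will have sum $(1+y)/2$, a property that mixtures and products preserve by \eqref{eq:prod}.

For $R=1$ and $R=y$, take $D=\frac12$ and the pairs $(\frac12+\frac y4,\frac y4)$ and $(\frac14+\frac y2,\frac14)$ respectively. Suppose that $R$ and $R'$ have been treated, with constants $D$ and $D'$. For $RR'$, products of pairs give what is needed, with the constant $DD'/2$. For $R\pm R'$, products give pairs with differences $DD'R/2$ and $\pm DD'R'/2$. Their average has difference $(DD'/4)(R\pm R')$. A pair with difference $DD'/4$ is the average of one with difference $DD'/2$ and the pair $(\frac{1+y}4,\frac{1+y}4)$. In both cases the variable for the new constant is obtained by $\wedge$ from $D$, $D'$ and $\frac12$. Each step adds a bounded number of equations, and the numbers $D$ are never written out.

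Let $(p,q)$ be the final pair, so that $p=\frac14(1+y)+\frac12DH$. A variable equal to $1-D$ is given by duality. Add the equation
\[
y=\tfrac1{16}\Big[4\big(y\vee(y\wedge p)\big)+(y\wedge y\wedge y)+2(y\vee D)+2\big(y\wedge(1-D)\big)+7y\Big].
\]
By \eqref{eq:mult} and the identity $y^3=y-y(1-y)(1+y)$, the right side equals
\[
y+\tfrac D8\big[1-2y+y(1-y)H\big].
\]
All the weights used are multiples of $\frac1{16}$, so each mixture can be built from boundedly many mixtures of weight $\frac12$.
\end{proof}

\subsection{The reduction}
Take an instance of 3-SAT with $n$ variables and $M\geqslant1$ clauses. Let $B$ be the least power of $2$ with $B^2\geqslant\max(320M,80/\epsilon)$. For $y\in[0,1]$, write $1-2y=\cos\phi$ with $\phi\in[0,\pi]$, and put
\[
c_i(y)=\cos(B^i\phi),\qquad i\in[n].
\]
These polynomials are obtained from $1-2y$ by $n\log_2B$ applications of $c\mapsto2c^2-1$. They satisfy $c_i(1-y)=c_i(y)$. Associate $\lambda=c_i$ with the $i$-th variable and $\lambda=-c_i$ with its negation, and let
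\[
V(y)=\sum_{\text{clauses}}\ \prod_{\text{literals of the clause}}(1-\lambda).
\]
Apply Lemma~\ref{lem:slp} to $H=B^2(1-2y)(2V-1)$, which takes $O(n\log B+M)$ operations. The values $L$ and $U$ of the resulting system are the extreme zeros in $[0,1]$ of
\[
Q(y)=(1-2y)\big[1+B^2y(1-y)(2V(y)-1)\big],
\]
and $U=1-L$ by symmetry.

Suppose that the instance is unsatisfiable. Given $y$, make the $i$-th variable true iff $c_i(y)>0$. Some clause fails, and all its literals have $\lambda\leqslant0$. So $V(y)\geqslant1$. Thus $\frac12$ is the only zero of $Q$ in $[0,1]$, and $L=U=\frac12$.

Suppose instead that there is a satisfying assignment. Let $e_i=0$ if the $i$-th variable is true and $e_i=1$ otherwise, and take
\[
\phi=\pi\Big(\frac2B+\sum_{i=1}^n\frac{e_i}{B^i}\Big)\in\Big[\frac{2\pi}B,\frac{4\pi}B\Big].
\]
Then $B^i\phi/\pi$ is the sum of an even integer, $e_i$, and a number in $[0,2/B]$. Every true literal therefore has $\lambda\geqslant\cos(2\pi/B)\geqslant1-20/B^2$. Each clause contributes at most $80/B^2$ to $V$, so $V\leqslant\frac14$. The corresponding point $y=\sin^2(\phi/2)$ satisfies
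\[
y\leqslant 40/B^2\leqslant\epsilon/2\quad\text{and}\quad y(1-y)=\tfrac14\sin^2\phi\geqslant4/B^2 .
\]
Hence $Q(y)<0<Q(0)$. It follows that $L<\epsilon/2$ and $U-L>1-\epsilon$.

Lemma~\ref{lem:game} turns the system into a fair tree with $\nd=\md=U-L$. For the escape game, we first feed the output $b$ into the equation
\[
y=\tfrac12(y\vee b)+\tfrac14(y\wedge y)+\tfrac14y,
\]
which has the same solutions as \eqref{eq:clamp}. This gives a fair tree with $1-\esw=1-2L=U-L$. In all three games, the probability in question is $0$ for unsatisfiable instances and exceeds $1-\epsilon$ for satisfiable ones. \qed

\end{document}
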